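# On the Approximability of Second-Order Non-projective Dependency Parsing

Claude

*Autonomous unpublished manuscript*

**Abstract**

McDonald and Pereira (2006) proved that second-order non-projective maximum spanning tree (MST) parsing is NP-hard. We strengthen this theorem. Given $n$ words, a graph of candidate edges and nonnegative scores, it is NP-hard to approximate the best tree within $n^{1/2-\varepsilon}$, even when the graph is acyclic and the model has a single binary feature. We also give an $O(\sqrt n+\Delta)$-approximation algorithm, where $\Delta$ is at most the depth of the shallowest tree in the graph and equals 1 for acyclic graphs. The exponent $1/2$ is therefore optimal for graphs with $\Delta=O(\sqrt n)$. When every edge is a candidate and scores are nonnegative, we obtain a 4-approximation.

## 1 Introduction

A dependency parser assigns a head to each word of a sentence so that the resulting edges form a rooted tree. If edges are scored separately, the best tree can be found in polynomial time, whether or not edges may cross (McDonald et al., 2005). *Second-order* models also score pairs of adjacent siblings. They remain tractable for projective trees, in which no edges cross (Eisner, 1996).

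For non-projective trees, McDonald and Pereira (2006) proved second-order parsing NP-hard by a reduction from 3-dimensional matching. McDonald and Satta (2007) established hardness for further models that look beyond single edges. Parsers consequently rely on hill climbing (McDonald and Pereira, 2006; Zhang et al., 2014) or linear programming relaxations (Martins et al., 2009; Koo et al., 2010), often after pruning unlikely edges. We know of no earlier worst-case approximation guarantee for the problem.

The original reduction gives some sibling pairs the score $-\infty$, which makes it hard to find any tree of finite score. To ask how close a parser can get to the optimum, we take scores to be nonnegative and allow every tree of the candidate graph. Replacing $-\infty$ by 0 in that reduction yields only constant-factor hardness, since 3-dimensional matching has constant-factor approximations.

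We prove hardness within $n^{1/2-\varepsilon}$ in this setting, and give an algorithm that matches the exponent on a broad class of graphs. The class includes all acyclic graphs, such as those of the original reduction, and all graphs containing at least one tree of depth $O(\sqrt n)$. Outside this class our bounds do not match. For the complete graph we give a 4-approximation, so pruning can make parsing much harder to approximate. The results extend to sibling models of any fixed order, with constants depending on the order.

Several ideas come from earlier work. Our reduction encodes independent sets in a standard way, and Jansen (2012) obtained the same hardness exponent for weighted maximum-leaf spanning trees. Square-root ratios are familiar from set packing (Halldórsson et al., 2000). Resolving competing requests in random order is a known rounding method (Kleinberg and Tardos, 2002; Abraham et al., 2012), and detours around a fixed tree are used in fault-tolerant reachability (Choudhary, 2016). The main new ingredient is the partition lemma of Section 3.

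## 2 Maximum Spanning Tree Parsing

We identify words with their positions $1,\dots,n$ and write 0 for the root. A *candidate graph* is a directed graph $G=(V,E)$ on $V=\{0,\dots,n\}$ with no loops and no edges into 0, in which every word is reachable from 0. It is *complete* if it has all edges permitted by this definition. A *tree* of $G$ is a set of edges that contains no cycle and has exactly one edge entering each word.

### 2.1 Second-Order Parts

A *part* is a triple $p=(i,k,j)$, where $j\ne i$ is a word and $k$ is either the symbol $-$ or a word strictly between $i$ and $j$. Its *head* is $i$. Its *dependents* are $j$ and, if $k\neq -$, also $k$.

The part *forces* the edges from $i$ to its dependents. It *blocks* every edge $(i,w)$ with $w$ strictly between $k$ and $j$, or strictly between $i$ and $j$ when $k=-$. A tree $\boldsymbol y$ *contains* $p$ if it has all the forced edges and none of the blocked ones. Every tree contains $n$ parts, and its second-order score is

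$$s(\boldsymbol y)=\sum_{p\in\boldsymbol y}s(p).$$

Scores $s(p)$ are nonnegative rationals throughout. Let OPT be the highest score of a tree of $G$. An algorithm has *ratio* $\rho$ if it always returns a tree of $G$ with score at least $\mathrm{OPT}/\rho$.

A set $S$ of parts is *feasible* if some tree of $G$ contains all of them. This is easy to test. First check that all forced edges are in $E$. Then let each part of $S$ *delete* the edges it blocks, along with all edges into its dependents other than those it forces. The trees of the remaining graph are exactly the trees containing $S$. Thus $S$ is feasible iff every word is still reachable from 0.

Let $\Delta$ be the least integer such that every word $v$ is reached by a path of at most $\Delta$ edges starting outside the strongly connected component of $v$. Acyclic graphs and complete graphs have $\Delta=1$. Since the root is a component by itself, $\Delta$ is at most the depth of any tree of $G$.

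### 2.2 Limits of Approximation

**Theorem 1.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate second-order non-projective MST parsing on a given candidate graph within $n^{1/2-\varepsilon}$. This holds even if all edges point rightward, every word has at most two candidate heads, every tree has depth two, and $s(p)$ is the indicator of one fixed pair of sibling tags.*

The proof is in Appendix A. The rest of the paper gives algorithms.

### 2.3 Approximate Parsing on the Complete Graph

The algorithm of McDonald and Pereira (2006) starts from the best projective tree and changes one head at a time while the score improves. Its ratio is at least $n/6$, even on complete graphs.

To see this, take the sentence $a_1\cdots a_t\,b_1c_1\cdots b_tc_t$, with $n=3t$. Let $\boldsymbol y_0$ attach $a_1$ to the root and all other words to $a_1$. Give score 1 to each part $(a_l,b_l,c_l)$ and 0 to the others, and then add $1/n$ to each part of $\boldsymbol y_0$. The edges $(a_l,b_l)$ cross pairwise, so $\boldsymbol y_0$ is the unique best projective tree, with score 2. One head change cannot give two dependents to any $a_l$ with $l>1$, so the algorithm stops there. However, $\mathrm{OPT}\ge n/3$.

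**Theorem 2.** *On complete candidate graphs with nonnegative scores, second-order parsing has a deterministic polynomial-time algorithm of ratio 4.*

**Proof.** For each head $i\in V$ and each side of $i$, build a network whose nodes are a source $i$, the words on that side, and a sink. Each part $(i,-,j)$ on that side gives an arc from $i$ to $j$. Each part $(i,k,j)$ with $k\ne-$ gives an arc from $k$ to $j$. Every node other than the sink also has an arc to the sink. A source-to-sink path selects the dependents of $i$ on that side and traverses exactly the resulting parts.

Consider the linear program that chooses a unit flow in each network, with flow $f(p)$ on the arc of $p$, in order to

$$\text{maximize }\sum_p s(p)f(p)\quad\text{subject to}\quad\sum_{i,k}f(i,k,j)\le1\ \text{ for every word } j.$$

Every tree gives a solution, so the optimum is at least OPT. Solve the program and decompose each flow into a distribution over polynomially many paths.

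Each head independently draws a left and a right path and *requests* the words on them. Each word receives at most one request in expectation, and the root receives none. Now order the heads uniformly at random. A head that is requested by an earlier head takes no dependents. Any other head takes each word that it requests and no earlier head requests.

Each word gets at most one parent. If $g$ takes $i$ and $i$ also takes a word, then $i$ precedes $g$, so there is no cycle. To complete the forest, choose a leaf of the component containing the root, or the root itself if it has no dependents. Attach the top vertex of every other component to this leaf. The leaf had no dependents, so no part is destroyed.

Fix a part $p$ with head $i$. Call $g\ne i$ a *rival* of $p$ if $g$ requests $i$ or a dependent of $p$. The number $Z_p$ of rivals is independent of the paths drawn by $i$, and $\mathbb E Z_p\le3$. Say that $p$ *wins* if it lies on a path drawn by $i$ and $i$ precedes all its rivals. In that case $i$ takes the dependents of $p$ and uses no edge blocked by $p$, so the output contains $p$. By Jensen's inequality,

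$$\Pr[p\text{ wins}]=f(p)\,\mathbb E\frac1{1+Z_p}\ge\frac{f(p)}4 .$$

The expected total score of the winning parts is therefore at least $\mathrm{OPT}/4$.

To derandomize, apply the method of conditional expectations to this total. First fix the paths, one head at a time. During this phase each $Z_p$ is a sum of independent indicators, so its distribution is computable by dynamic programming. Then fix the order, one position at a time. During this phase each conditional winning probability is $0$, $1$ or $1/(1+Z_p)$. ∎

The relaxation of Koo et al. (2010) for sibling models implies our constraints. Its integrality gap is thus also at most 4 for complete graphs and nonnegative scores.

## 3 Approximate Parsing on Pruned Graphs

In a pruned graph, leftover words cannot be attached wherever they do no harm. A word may have to separate two siblings, and forced edges may cut other words off from the root. We first ignore these interactions and then retain a feasible subset of the parts found. Figure 1 gives the algorithm.

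```
pruned-parse(G, s)
1  Set s'(p) = s(p) if {p} is feasible in G, and s'(p) = 0 otherwise
2  Run the algorithm of Theorem 2 on the complete graph with scores s'
3  Let A be the parts p of its output for which {p} is feasible in G
4  Partition A into feasible sets using Lemma 4
5  Return a tree of G containing the set of highest total score
   (any tree of G if A is empty)
```

Figure 1: Approximate second-order parsing on an arbitrary candidate graph.

**Theorem 3.** *On arbitrary candidate graphs with nonnegative scores, second-order parsing has a deterministic polynomial-time algorithm of ratio $60\sqrt n+144\Delta+28$.*

The instances of Theorem 1 have $\Delta=1$. So, unless P = NP, the optimal exponent for graphs with $\Delta=O(\sqrt n)$ is exactly $1/2$.

Line 1 preserves the score of every tree of $G$, so the parts in $A$ have total score at least $\mathrm{OPT}/4$. Theorem 3 therefore follows from the next lemma.

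**Lemma 4.** *Let $A$ be a set of parts contained in one tree of the complete graph, each of which is feasible in $G$ on its own. Then $A$ can be partitioned in polynomial time into at most $15\sqrt n+36\Delta+7$ sets that are feasible in $G$.*

Because the parts lie in one tree, each edge is blocked by at most one of them, and each word is a dependent of at most two. The proof fixes a shallow reference tree and records how each part repairs the damage it does to that tree. We then group parts whose repairs do not interfere.

### 3.1 The Reference Tree

Move the tail of every edge joining two different strongly connected components to the root. Edges keep their identities, including which parts force or block them, so parallel edges may arise. Cycles use only edges inside components, so the same edge sets are trees before and after the change. We work in the changed graph for the rest of the proof. An edge blocked by $p$ now has as its tail either the head of $p$ or the root.

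Let $T$ be a breadth-first tree from the root. Its depth is at most $\Delta$. Below, *parent*, *child* and *ancestor* refer to $T$, and each vertex is its own ancestor. Let $T_v$ be the set of vertices having $v$ as an ancestor.

A word $v$ is *large* if $|T_v|>\sqrt n$, and *small* otherwise. A small word is *topmost* if its parent is large or is the root. The subtrees of topmost words are disjoint. The *rank* $r(v)$ of a word is the number of children of its parent.

A part $p\in A$ *cuts* a word if it blocks the edge of $T$ entering that word. Each word is cut by at most one part. Define two disjoint sets:

- $M_p$, the *major* words of $p$, consists of its dependents and the large words it cuts.
- $N_p$, the *minor* words of $p$, consists of the small words it cuts.

Every edge of $T$ deleted by $p$ enters $M_p\cup N_p$. Put

$$X_p=\bigcup_{v\in M_p\cup N_p}T_v,\qquad Y_p=\bigcup_{v\in N_p}T_v .$$

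Call $p$ *exceptional* if it cuts at least two large words or if $|Y_p|>2\sqrt n$. We claim that there are at most $3\sqrt n$ exceptional parts.

The large words form a forest with at most $\sqrt n$ leaves, since these leaves have disjoint subtrees of size greater than $\sqrt n$. In a forest with $\ell$ leaves, at most $2\ell$ vertices are roots or have a sibling. If $p$ cuts two large words, then either one is a child of 0, or both are children of the head of $p$. In either case $p$ cuts one of those vertices. So at most $2\sqrt n$ parts cut two large words.

A minor word of $p$ that is not topmost is a child of the head of $p$, and that head is small. Together, such words contribute at most $\sqrt n$ vertices to $Y_p$. If $|Y_p|>2\sqrt n$, the topmost words cut by $p$ therefore have subtrees of total size greater than $\sqrt n$. This happens for at most $\sqrt n$ parts, which proves the claim.

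We put each exceptional part in a set by itself. All remaining parts satisfy

$$|M_p|\le3,\qquad |N_p|\le|Y_p|\le2\sqrt n .$$

### 3.2 Conflicts Between Parts

For each remaining part $p$, fix a tree $\boldsymbol y_p$ containing it. For $v\in M_p$, the *detour* of $v$ is the final segment of the path from 0 to $v$ in $\boldsymbol y_p$ that starts at the last vertex outside $X_p$. For $v\in N_p$, define the detour in the same way with $Y_p$ in place of $X_p$. These segments exist because 0 lies in neither set. Let $z_p(v)$ be the first vertex of the detour.

The *landmarks* of $p$ are its head, its dependents, and the vertices $z_p(v)$ for $v\in M_p$. There are at most six. For distinct remaining parts, draw an arrow $p\to q$ if any of the following holds:

- **(a)** A landmark of $p$ lies in $X_q$.
- **(b)** The part $q$ blocks the first edge of the detour of a major word of $p$.
- **(c)** The part $q$ blocks an edge of $\boldsymbol y_p$ that ends at a word of $Y_p$.
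- **(d)** There are $w\in N_p$ and $u\in N_q$ with $z_p(w)\in T_u$ and $r(u)\ge r(w)$.

We count the arrows leaving $p$. A vertex has at most $\Delta$ ancestors that are words, and each word belongs to $M_q\cup N_q$ for at most three parts $q$. Rule (a) thus gives at most $18\Delta$ arrows. Since no edge is blocked twice, rule (b) gives at most 3 and rule (c) gives at most $|Y_p|\le2\sqrt n$.

For rule (d), fix $w\in N_p$. The small ancestors of $z_p(w)$, if there are any, form a path starting at a topmost word $t$. For each $u\ne t$ on this path, the $r(u)$ children of the parent of $u$ lie in $T_t$. These sets of children are disjoint for different $u$, and $|T_t|\le\sqrt n$. So at most $1+\sqrt n/r(w)$ small ancestors have rank at least $r(w)$, and each is cut by at most one part.

The words of $N_p$ have at most two distinct parents, so $\sum_{w\in N_p}1/r(w)\le2$. Rule (d) therefore gives at most $|N_p|+2\sqrt n\le4\sqrt n$ arrows.

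In total, each part has at most $d=6\sqrt n+18\Delta+3$ outgoing arrows. Ignoring directions, every nonempty subgraph then has a vertex of degree at most $2d$. Remove such vertices one at a time and color greedily in reverse order. This uses at most $2d+1$ colors, with no arrow inside a color class. Adding the exceptional parts gives at most $15\sqrt n+36\Delta+7$ sets. All steps take polynomial time.

### 3.3 Feasibility of a Color Class

Let $S$ be a color class, and perform the deletions of all its parts. We must show that every word is still reachable from the root. We use the following observation.

> (∗) A vertex $z$ is reachable if all its ancestors in $\bigcup_{q\in S}(M_q\cup N_q)$ are reachable.

Indeed, the path in $T$ to $z$ from the lowest such ancestor survives the deletions. If there is no such ancestor, the whole path from the root survives.

*Major words are reachable.* Let $p\in S$ and $v\in M_p$. The vertex $z_p(v)$ is outside $X_p$ by definition. It is outside $X_q$ for every other $q\in S$ by (a). So it is reachable by (∗).

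The detour of $v$ lies in $\boldsymbol y_p$, so $p$ deletes none of its edges. Suppose another $q\in S$ deletes an edge $e$ of the detour. This edge ends in $X_p$. If it ends at a dependent of $q$, then $q\to p$ by (a). Otherwise $q$ blocks $e$. If $e$ is the first edge, then $p\to q$ by (b). If it is a later edge, its tail lies in $X_p$ and so is not the root. The tail is then the head of $q$, and $q\to p$ by (a). Each case gives an arrow inside $S$, which is impossible. So the detour survives and $v$ is reachable.

*Minor words are reachable.* We use strong induction on rank, over the minor words of all parts of $S$. Let $p\in S$ and $w\in N_p$, and let $u$ be an ancestor of $z_p(w)$ that lies in $M_q\cup N_q$ for some $q\in S$. If $u\in M_q$, we have shown that $u$ is reachable. If $u\in N_q$, then $q\ne p$, because $z_p(w)\notin Y_p$. Rule (d) then gives $r(u)<r(w)$, so $u$ is reachable by induction. By (∗), $z_p(w)$ is reachable.

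No part of $S$ blocks an edge of the detour of $w$. For $p$ this holds because the detour lies in $\boldsymbol y_p$, and for the other parts it follows from (c). Hence each edge of the detour either survives or ends at a dependent of a part in $S$. Such a dependent is major and therefore reachable. Following the detour one edge at a time shows that $w$ is reachable.

By (∗), every word is now reachable, so $S$ is feasible. This proves Lemma 4 and Theorem 3. ∎

## 4 Higher-Order Models

An $m$th-order part lists a head, a dependent $j$, and the $m-1$ preceding dependents on the same side, padded with $-$ if there are fewer. It forces the edges to the listed dependents. It blocks the edges from its head to unlisted words between $j$ and the innermost listed dependent, or between $j$ and the head if there is padding. These models include second-order models, so Theorem 1 holds for every $m\ge2$.

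**Theorem 5.** *For fixed $m\ge2$ and nonnegative scores, $m$th-order parsing has deterministic polynomial-time algorithms of ratio $m+2$ on complete graphs and of ratio $O(m^2(\sqrt n+m\Delta))$ on arbitrary candidate graphs.*

**Proof.** In the networks of Theorem 2, let each node record the last $m-1$ dependents, so that arcs again correspond to parts. A part involves at most $m+1$ vertices, so $\mathbb E Z_p\le m+1$ and the ratio is $m+2$.

For arbitrary graphs, number the dependents on each side of each head outward in the tree produced by line 2 of Figure 1. Split $A$ into $m$ groups according to the number of each part's outermost dependent modulo $m$. Within a group, no edge is blocked twice and no word is a dependent twice. The proof of Lemma 4 applies to each group, now with at most $m+1$ major words and $2m+2$ landmarks per non-exceptional part. Only the counts for (a) and (b) change, to $(6m+6)\Delta$ and $m+1$. This partitions $A$ into $O(m(\sqrt n+m\Delta))$ feasible sets, and $A$ has total score at least $\mathrm{OPT}/(m+2)$. ∎

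On complete graphs, lower bounds follow from the reduction of McDonald and Pereira (2006) with 0 in place of $-\infty$. Given an instance of $(m+1)$-dimensional matching, lay out its classes $W_0,\dots,W_m$ from left to right. For each allowed tuple $(w_0,\dots,w_m)$, give score 1 to the part with head $w_0$ and dependents $w_1,\dots,w_m$. All other parts score 0.

A head has at most one adjacent pair of dependents in $W_1\times W_2$. The scoring parts of a tree therefore have distinct heads and form a matching. Conversely, any matching extends to a tree by attaching all words without a parent to the root. So the two optima agree.

The case $m=2$ is thus APX-hard (Kann, 1991). Hajiaghayi and Mittal (2026, Theorem 1.5) show that, for every $\varepsilon>0$ and all sufficiently large $k$, no polynomial-time algorithm approximates $k$-dimensional matching within $k/(4+\varepsilon)$ unless NP ⊆ BPP. Under that assumption, the ratio $m+2$ is optimal up to a factor $4+o(1)$ as $m$ grows.

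## 5 Discussion

With nonnegative scores, the approximability of second-order parsing depends on the candidate graph. Complete graphs admit a constant ratio. For graphs with $\Delta=O(\sqrt n)$, the best polynomial-time exponent is $1/2$ unless P = NP. These are worst-case statements about model scores, and we make no claim about treebank accuracy.

We leave open whether ratio $O(\sqrt n)$ is possible for all candidate graphs. The dependence on $\Delta$ cannot be dropped from Lemma 4. Take the two paths

$$0\to a_1\to b_1\to\dots\to a_t\to b_t,\qquad c_1\to d_1\to\dots\to c_t\to d_t .$$

For each $l$, add a word $h_l$ and the edges $(a_l,d_l)$, $(d_t,h_l)$, $(h_l,b_l)$ and $(h_l,c_l)$. Place $h_lb_lc_l$ consecutively in the sentence. The parts $(h_l,b_l,c_l)$ satisfy the hypotheses of the lemma. But a tree containing the $l$th part must reach $d_t$ by changing paths at the edge $(a_l,d_l)$. No two of the parts are jointly feasible, so $n/5$ sets are needed. An algorithm for such deep graphs would have to account for these conflicts when it first selects the parts.

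## References

I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden. 2012. Combinatorial auctions with restricted complements. In *Proc. EC*.

K. Choudhary. 2016. An optimal dual fault tolerant reachability oracle. In *Proc. ICALP*.

J. Eisner. 1996. Three new probabilistic models for dependency parsing: An exploration. In *Proc. COLING*.

M. Hajiaghayi and D. Mittal. 2026. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.

M. M. Halldórsson, J. Kratochvíl, and J. A. Telle. 2000. Independent sets with domination constraints. *Discrete Applied Mathematics*, 99.

B. M. P. Jansen. 2012. Kernelization for maximum leaf spanning tree with positive vertex weights. *Journal of Graph Algorithms and Applications*, 16(4):811–846.

V. Kann. 1991. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters*, 37.

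J. Kleinberg and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5).

T. Koo, A. M. Rush, M. Collins, T. Jaakkola, and D. Sontag. 2010. Dual decomposition for parsing with non-projective head automata. In *Proc. EMNLP*.

A. F. T. Martins, N. A. Smith, and E. P. Xing. 2009. Concise integer linear programming formulations for dependency parsing. In *Proc. ACL-IJCNLP*.

R. McDonald and F. Pereira. 2006. Online learning of approximate dependency parsing algorithms. In *Proc. EACL*.

R. McDonald, F. Pereira, K. Ribarov, and J. Hajič. 2005. Non-projective dependency parsing using spanning tree algorithms. In *Proc. HLT-EMNLP*.

R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. In *Proc. IWPT*.

Y. Zhang, T. Lei, R. Barzilay, and T. Jaakkola. 2014. Greed is good if randomized: New inference for dependency parsing. In *Proc. EMNLP*.

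D. Zuckerman. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3.

## A Second-Order Parsing on Pruned Graphs is NP-hard to Approximate

We prove Theorem 1 by reducing from maximum independent set.

**Independent set:** Given an undirected graph $H$ on $N$ vertices, find a largest set of pairwise non-adjacent vertices. Write $\alpha(H)$ for its size. For every fixed $0<\delta<1$, approximating $\alpha(H)$ within $N^{1-\delta}$ is NP-hard (Zuckerman, 2007). We may assume $N\ge5$.

**Reduction:** Create three words $h_v,l_v,r_v$ for each vertex $v$ of $H$, and one word $w_e$ for each edge $e$. The sentence lists all the $h_v$, then all the $l_v$, then all the $w_e$, and finally all the $r_v$. The candidate edges are

$$(0,h_v),\quad(h_v,l_v),\quad(h_v,r_v),\quad\text{and}\quad(h_v,w_e)\ \text{ for each endpoint } v \text{ of } e.$$

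Tag each $l_v$ with L, each $r_v$ with R, and every other word with O. Let $s(i,k,j)=1$ if $k$ has tag L and $j$ has tag R, and let all other scores be 0. This is a single feature from the sibling tag template of McDonald and Pereira (2006). The instance meets all the restrictions of Theorem 1, and

$$n\le3N+\binom N2\le N^2.$$

**Claim:** *$\mathrm{OPT}=\alpha(H)$, and any tree of score $t$ yields an independent set of size $t$ in polynomial time.*

**Proof:** The only scoring parts a tree can contain are the parts $(h_v,l_v,r_v)$. Their forced edges belong to every tree. So a tree contains this part exactly when no word $w_e$ is attached to $h_v$. Each $w_e$ is attached to the head of one of its endpoints, so the vertices whose parts occur in the tree form an independent set. Conversely, given an independent set $I$, attach each $w_e$ to $h_v$ for an endpoint $v\notin I$. The resulting tree has score at least $|I|$. ∎

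A parser of ratio $n^{1/2-\varepsilon}\le N^{1-2\varepsilon}$ would therefore approximate $\alpha(H)$ within $N^{1-2\varepsilon}$. Taking $\delta=2\varepsilon$ proves Theorem 1. ∎
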